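# AN INSTABILITY THRESHOLD FOR A MULTIGRID V-CYCLE IN ELLIPTIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schöberl, Simon, and Zulehner proposed an all-at-once multigrid method with a diagonal symmetric Uzawa smoother. Their two-grid estimate is robust if $\alpha\ge c\,h^4$, a condition that the coarse levels violate when the regularization parameter $\alpha$ is small. We show that these levels can destabilize the V-cycle. Consider their test problem on the unit square, with constant admissible relaxation parameters, one pre- and one post-smoothing step, and $\alpha=\gamma h_k^4$ on the finest level $k$. The spectrum is then governed by a root $\mu$ of an explicit quadratic equation. If $|\mu|>1$ and $\gamma$ avoids a locally finite set, the spectral radius grows at least like $|\mu|^k$, and the asymptotic proportion of eigenvalues of modulus above $s$ has the exact order $s^{-\log 2/\log|\mu|}$. If $|\mu|<1$, all but a vanishing proportion of the eigenvalues stay bounded. The largest admissible constants with the recommended over-relaxation $1.6$ give $|\mu|=1.2$. For $|\mu|>1$ and small $\gamma$, the divergence occurs on every polygon. In contrast, with full elliptic regularity and sufficiently many smoothing steps, the W-cycle converges uniformly for all $\alpha>0$.

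**Key words.** multigrid methods, V-cycle, Uzawa smoother, elliptic optimal control, inertia

**AMS subject classifications.** 65N55, 65F10, 49M25

## 1. Introduction.

Let $\Omega$ be a bounded polygonal or polyhedral Lipschitz domain, $y_d\in L^2(\Omega)$, and $\alpha>0$. The model problem of distributed elliptic control is

$$\min\ \tfrac12\|y-y_d\|^2_{L^2(\Omega)}+\tfrac\alpha2\|u\|^2_{L^2(\Omega)}\quad\text{subject to}\quad-\Delta y+y=u\ \text{ in }\Omega,\quad \partial_n y=0\ \text{ on }\partial\Omega .$$

Its adjoint state is $p=\alpha u$, so the optimality system reduces to two equations.

Schöberl, Simon, and Zulehner [8] solve the discretized system by a multigrid method. Their smoother interchanges the two equations and applies a symmetric Uzawa step in which only diagonal matrices are inverted. They bound the two-grid contraction number for $m$ smoothing steps by $c\,(1+\alpha^{-1/2}h_k^2)/\sqrt m$, which is robust if $\alpha\ge c\,h_k^4$. Their experiments impose this relation on the finest level, and they report that the V-cycle needs about as many iterations as the W-cycle.

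However, the cycle also visits all levels $j$ with $h_j^4\gg\alpha$, and their number grows like $\log(1/\alpha)$. The systems on these levels are well conditioned, so they look harmless. We ask: *can the levels that are too coarse to resolve $\alpha$ damage the cycle?*

With sufficiently many smoothing steps they cannot (Theorem 2.3). With few steps they can make the V-cycle diverge at a rate that grows exponentially with the number of levels. In two dimensions we determine the threshold for this growth, and on the unit square we obtain matching upper and lower bounds for the number of large eigenvalues (Theorems 5.1 and 5.3). Two parameter choices suggested in [8] lie on the unstable side (Section 6).

Heuristically, the reason is as follows. Smoothing on level $j$ converts a smooth error in the state into an error in the control with the factor $h_j^{-2}$. Smoothing on a coarser level $l$ converts it back with the factor $h_l^2$. This loop gains a factor $4$ per level, which the damping of the smoother may fail to offset.

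Robust W-cycle convergence with sufficiently many steps is known for other smoothers, see [12], [13], [2], and a perturbation theory for sufficiently fine coarsest meshes is given in [1]. The smoothing property of Uzawa methods is analyzed in [9], [10], [7]. The closest divergence theorem known to us is due to Wong [17]. It concerns positive definite cell-centered hierarchies whose coarse matrices are not the Galerkin ones. Here the coarse matrices are the Galerkin ones, and the growth comes from smoothers on different levels that do not commute. A similar effect is known for the leapfrog method with variable steps [11]. We know of no earlier divergence result for the method of [8].

The main difficulty is that the iteration matrix is far from normal. A large norm, or a Fourier analysis that ignores the boundary, therefore says nothing about its eigenvalues. We count real eigenvalues by an index that is built from inertias and is stable under symmetric perturbations of low rank, however large their norm. That a change of inertia forces real eigenvalues is classical, see [15] for a recent application to splittings. Low-rank comparison with periodic matrices is standard for Toeplitz matrices [14]. Our infinite matrix products are treated as in the theory of refinable function vectors [6], [4]; see [3] for the connection between prolongations and subdivision.

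Section 2 describes the method and proves the positive result. The index is introduced in Section 3 and estimated for periodic meshes in Section 4. The main results follow in Section 5, and Section 6 applies them to particular parameters. Two elementary computations are placed in an appendix.

## 2. Framework and basic estimates.

Let $\mathcal T_0,\mathcal T_1,\dots$ be shape-regular simplicial meshes obtained by uniform refinement, with mesh sizes proportional to $h_k=2^{-k}$. Let $M_k$ and $K_k$ represent the $L^2$- and the $H^1$-inner product in the nodal basis of the continuous piecewise linear functions. In the unknowns $x=(y,u)$, the system matrix is

$$\mathcal A_k=\begin{bmatrix}K_k&-M_k\\-M_k&-\alpha K_k\end{bmatrix}.$$

**The method.** With

$$\hat K_k=\sigma_k^{-1}\operatorname{diag}K_k,\qquad Z_k=\alpha K_k+M_k\hat K_k^{-1}M_k,\qquad \hat Z_k=\tau_k^{-1}\operatorname{diag}Z_k,$$

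the Uzawa preconditioner is

$$\hat{\mathcal A}_k=\begin{bmatrix}I&0\\-M_k\hat K_k^{-1}&I\end{bmatrix}\begin{bmatrix}\hat K_k&0\\0&-\hat Z_k\end{bmatrix}\begin{bmatrix}I&-\hat K_k^{-1}M_k\\0&I\end{bmatrix}.\tag{2.1}$$

Up to a congruence with $\operatorname{diag}(I,\alpha^{1/2}I)$, which does not change the iteration, $\mathcal A_k$ and $\hat{\mathcal A}_k$ are the matrices (4.3) and (4.4) of [8]. We always assume that the parameters are *admissible*: $\sigma_k$ and $\tau_k$ are bounded below by a positive constant, $\hat K_k\ge K_k$, and $\hat Z_k\ge Z_k$. This is condition (4.9) of [8].

For fixed $\omega\in(0,2)$, put $\mathcal G_k=I-\omega\hat{\mathcal A}_k^{-1}\mathcal A_k$ and $\mathcal S_k=\mathcal G_k^m$. Let $\mathcal P_k$ be the natural prolongation from level $k-1$ to level $k$. The V-cycle with $m$ pre- and $m$ post-smoothing steps has the error propagation matrix

$$\mathcal E_0=0,\qquad \mathcal E_k=\mathcal S_k\big(I-\mathcal P_k(I-\mathcal E_{k-1})\,\mathcal C_k\big)\mathcal S_k,\qquad \mathcal C_k=\mathcal A_{k-1}^{-1}\mathcal P_k^T\mathcal A_k.\tag{2.2}$$

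For the W-cycle, $\mathcal E_{k-1}$ is replaced by its square. The letters $c$ and $C$ denote positive constants that depend neither on the levels nor on $\alpha$ within the range under consideration. The symbol $\sim$ denotes equivalence up to such constants. In this section they are also independent of $m$.

**Norms.** With $\mathcal L_k=\operatorname{diag}(\hat K_k,\hat Z_k)$, let $\|x\|_{0,k}=\|x\|_{\mathcal L_k}$ and $\|x\|_{2,k}=\|\mathcal A_kx\|_{\mathcal L_k^{-1}}$. Since $\hat K_k\sim h_k^{-2}M_k$ and $\hat Z_k\sim(\alpha h_k^{-2}+h_k^2)M_k$, we have

$$\|x\|_{0,k}^2\sim h_k^{-2}\Big(\|y\|^2_{L^2(\Omega)}+(\alpha+h_k^4)\|u\|^2_{L^2(\Omega)}\Big).$$

In particular, $\|\mathcal P_kx\|_{0,k}\sim\|x\|_{0,k-1}$. The weight $\alpha+h_k^4$ replaces the weight $\alpha$ used in [8].

**Lemma 2.1.** *We have $\|x\|_{2,k}\le c\|x\|_{0,k}$, $\ \|\mathcal S_kx\|_{0,k}\le c\|x\|_{0,k}$, and $\|\mathcal S_kx\|_{2,k}\le c\,m^{-1/2}\|x\|_{0,k}$.*

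*Proof.* This is a variant of the smoothing property in [9], [10]. We argue as for the relaxed proximal point method [5] and drop the index $k$. Since $\hat Z\ge M\hat K^{-1}M$, the factorization (2.1) gives $\|\hat{\mathcal A}x\|_{\mathcal L^{-1}}\sim\|x\|_0$. Moreover,

$$\hat{\mathcal A}-\mathcal A=\mathcal J\mathcal Q,\qquad\mathcal J=\operatorname{diag}(I,-I),\qquad 0\le\mathcal Q=\operatorname{diag}(\hat K-K,\hat Z-Z)\le\mathcal L,$$

which yields the first estimate.

Let $\bar x=x-\hat{\mathcal A}^{-1}\mathcal Ax=\hat{\mathcal A}^{-1}\mathcal J\mathcal Qx$, and let $|\cdot|_{\mathcal Q}$ be the seminorm defined by $\mathcal Q$. Then $\|\bar x\|_0\le c|x|_{\mathcal Q}$ and $(\mathcal Q(x-\bar x),\bar x)=(\mathcal J\mathcal A\bar x,\bar x)\ge0$. From $\mathcal Gx=(1-\omega)x+\omega\bar x$ we obtain, one after the other,

$$|\mathcal Gx|_{\mathcal Q}^2+\tfrac{2-\omega}{\omega}|x-\mathcal Gx|_{\mathcal Q}^2\le|x|_{\mathcal Q}^2,\qquad\|\mathcal G^ix\|_0\le|1-\omega|^i\|x\|_0+c|x|_{\mathcal Q}.$$

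This proves the second estimate. For $x_i=\mathcal G^i(x-\mathcal Gx)$, the first inequality shows that $|x_i|^2_{\mathcal Q}$ is nonincreasing with sum at most $c\|x\|_0^2$. Hence $|x_i|_{\mathcal Q}\le c(i+1)^{-1/2}\|x\|_0$. The second inequality, applied to $x_{\lfloor m/2\rfloor}$, gives $\|x_m\|_0\le c\,m^{-1/2}\|x\|_0$. Finally, $\omega\mathcal A\mathcal Sx=\hat{\mathcal A}x_m$. ∎

**Lemma 2.2.** *If $\alpha\le\Gamma h_k^4$, then $\|x\|_{0,k}\le c\|x\|_{2,k}$, where $c$ depends on $\Gamma$.*

*Proof.* Write $\mathcal A_kx=(M_kf,M_kg)$ and $L=M_k^{-1}K_k$. Then

$$y=(I+\alpha L^2)^{-1}(\alpha Lf-g),\qquad u=-(I+\alpha L^2)^{-1}(f+Lg).$$

The operator $L$ is self-adjoint in $L^2(\Omega)$ with norm at most $ch_k^{-2}$. Therefore $\|y\|+h_k^2\|u\|\le c(h_k^2\|f\|+\|g\|)$ in $L^2$-norms, which is the assertion. ∎

As in [8], *Assumption (R)* means that the solution of the state equation satisfies $\|y\|_{H^2(\Omega)}\le c\|u\|_{L^2(\Omega)}$.

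**Theorem 2.3 (Many smoothing steps).**

(a) *Under Assumption (R) there are $c$ and $m_0$ such that the W-cycle satisfies $\|\mathcal E_k\|_{0,k}\le c\,m^{-1/2}$ for all $m\ge m_0$, all $k$, and all $\alpha>0$.*

(b) *For every $\Gamma$ there are $c$ and $m_0$ such that the V-cycle satisfies $\|\mathcal E_k\|_{0,k}\le c/m$ for $m\ge m_0$ and $\alpha\le\Gamma h_k^4$.*

*Proof.* If $\alpha\le\Gamma h_k^4$, then Lemma 2.2 on level $k-1$ gives

$$\|\mathcal C_kx\|_{0,k-1}\le c\|\mathcal P_k^T\mathcal A_kx\|_{\mathcal L_{k-1}^{-1}}\le c\|x\|_{2,k}.\tag{2.3}$$

In case (b), Lemmas 2.1 and 2.2 also give $\|\mathcal S_j\|_{0,j}\le c\,m^{-1/2}$ for $j\le k$. Hence $\|\mathcal E_j\|_{0,j}\le c\,m^{-1}(1+\|\mathcal E_{j-1}\|_{0,j-1})$, and (b) follows by induction.

For (a) we need the approximation property $\|(I-\mathcal P_k\mathcal C_k)x\|_{0,k}\le c\|x\|_{2,k}$. For $\alpha\le h_k^4$ it follows from (2.3) and Lemma 2.2. For $\alpha\ge h_k^4$ we use [8, Theorem 3.1]. It states that, under (R), the error after an exact coarse grid correction, measured in the norm

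$$(1+\alpha^{1/2}h_k^{-2})^{1/2}\big(\|y\|^2_{L^2(\Omega)}+\alpha^{-1}\|p\|^2_{L^2(\Omega)}\big)^{1/2},$$

is at most $c$ times the discrete dual norm of the residual of the $(y,p)$-system before the correction. For $\alpha\ge h_k^4$, these two quantities are equivalent to $\alpha^{1/4}\|\cdot\|_{0,k}$ and $\alpha^{1/4}\|\cdot\|_{2,k}$, respectively.

So the approximation property holds for all $\alpha$, and $\mathcal C_k$ is uniformly bounded. Lemma 2.1 now gives $\|\mathcal E_k\|_{0,k}\le c(m^{-1/2}+\|\mathcal E_{k-1}\|^2_{0,k-1})$, and (a) follows by induction. ∎

## 3. The V-cycle and an index.

In the rest of the paper, $\mathcal E_k$ refers to the V-cycle, $m$ is fixed, and we make the following assumption.

**Assumption (P).** The domain is a polygon, and each refinement joins the midpoints of the edges. On the levels $j\ge3$, the admissible parameters are constants $\sigma_j=\sigma$ and $\tau_j=\tau\le7/24$. Moreover, $m=1$ or $\omega\le1$.

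Put

$$t=\tfrac{24}{7}\tau\in(0,1],\qquad\zeta=1-\omega t+\mathrm i\,\omega\sqrt{t(1-t)},$$

and let $\mu$ be a root of largest modulus of

$$\mu^2-\tfrac52\operatorname{Re}(\zeta^m)\,\mu+|\zeta|^{2m}=0.\tag{3.1}$$

Since $|\zeta|^2=1-\omega(2-\omega)t<1$, we have $|\mu|>1$ if and only if

$$\tfrac52|\operatorname{Re}\zeta^m|>1+|\zeta|^{2m}.\tag{3.2}$$

In that case $\mu$ is real, and the other root has modulus less than $1$. We call the parameters *unstable* if (3.2) holds and

$$\Sigma_m=\sum_{i=0}^{m-1}\zeta^i\,\bar\zeta^{\,m-1-i}\ne0.$$

The second condition always holds for $m=1$.

Because $\mathcal A_k\mathcal S_k=\mathcal S_k^T\mathcal A_k$, the recursion (2.2) gives $\mathcal E_k=I-\mathcal B_k\mathcal A_k$ with the symmetric matrices

$$\mathcal B_0=\mathcal A_0^{-1},\qquad\mathcal B_k=\mathcal R_k+\mathcal S_k\mathcal P_k\mathcal B_{k-1}\mathcal P_k^T\mathcal S_k^T,$$

$$\mathcal R_k=\mathcal A_k^{-1}-\mathcal S_k\mathcal A_k^{-1}\mathcal S_k^T=\omega\sum_{i=0}^{2m-1}\mathcal G_k^i\hat{\mathcal A}_k^{-1}.$$

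For a given finest level $k$, let $\mathcal U_j=\mathcal S_k\mathcal P_k\cdots\mathcal S_{j+1}\mathcal P_{j+1}$ and $\mathcal U_k=I$. Then, for $1\le l\le k$,

$$\mathcal B_k=\mathcal B_{l,k}+\mathcal U_{l-1}\mathcal B_{l-1}\mathcal U_{l-1}^T\qquad\text{with}\qquad\mathcal B_{l,k}=\sum_{j=l}^k\mathcal U_j\mathcal R_j\mathcal U_j^T.\tag{3.3}$$

**Notation 1.** *Let $n_-(\cdot)$ denote the number of negative eigenvalues. For Hermitian matrices $\mathcal A$ and $\mathcal B$, with $\mathcal A$ invertible, and for $s>0$, let*

$$\operatorname{ind}(\mathcal A,\mathcal B,s)=n_-(\mathcal A^{-1}-\mathcal B/s)+n_-(\mathcal A^{-1}+\mathcal B/s)-2n_-(\mathcal A).$$

The index is additive for direct sums and vanishes for $\mathcal B=0$. It is invariant under a simultaneous congruence of $\mathcal A^{-1}$ and $\mathcal B$. Eigenvalues are always counted with algebraic multiplicity.

**Lemma 3.1.** *The matrix $\mathcal B\mathcal A$ has at least $\operatorname{ind}(\mathcal A,\mathcal B,s)$ real eigenvalues of modulus greater than $s$. A Hermitian perturbation of rank $r$ changes the index by at most $r$ if it is added to $\mathcal B$. It changes the index by at most $4r$ if it is added to $\mathcal A$ and preserves invertibility.*

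*Proof.* The ordered eigenvalues of $\mathcal A^{-1}\mp x\mathcal B$ are continuous in $x\in[0,1/s]$. If $n_-$ increases by $q$ between the end points, then $q$ of them vanish at points of $(0,1/s)$. The number that vanish at $x$ is the geometric multiplicity of $\pm1/x$ as an eigenvalue of $\mathcal B\mathcal A$. This proves the first statement.

Suppose that a perturbation of $\mathcal B$ has $r_+$ positive and $r_-$ negative eigenvalues. It lowers the first term of the index by at most $r_-$ and the second by at most $r_+$. The same argument applies to the reverse perturbation. A perturbation of $\mathcal A$ of rank $r$ changes $\mathcal A^{-1}$ by a matrix of rank $r$, and so it changes each $n_-$ by at most $r$. ∎

## 4. The periodic problem.

Consider a parallelogram formed by two adjacent triangles of some mesh $\mathcal T_r$, and impose periodic boundary conditions on it. We mark the resulting matrices with a tilde and use only levels $j\ge r+3$. In this section $h_j$ is normalized so that $h_j^2$ is twice the area of a triangle on level $j$. We put

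$$\gamma=\alpha h_k^{-4},\qquad\gamma_j=\alpha h_j^{-4}=16^{j-k}\gamma,$$

and let $\gamma$ vary in a bounded subset of $[0,\infty)$.

**Symbols.** Choose lattice coordinates in which the edges are $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)$. The mass matrix has the symbol $h_j^2b(\theta)$, where

$$b(\theta)=\tfrac12+\tfrac16\big(\cos\theta_1+\cos\theta_2+\cos(\theta_1+\theta_2)\big)\in[\tfrac14,1].$$

The mean value of $b^2$ is $7/24$. The symbol of $\tilde K_j$ is $a+h_j^2b$, where $a\ge0$ and $a(0)=0$. Let $a_0$ be the mean value of $a$, and let $d=a_0/\sigma$. Testing $\hat K_j\ge K_j$ with finitely supported lattice functions and letting $j\to\infty$ shows that $a\le d$.

On level $j$ we now use the unknowns $(y,h_j^2u)$ and scale the equations symmetrically. Then $\mathcal A_j$ and $\hat{\mathcal A}_j$ correspond to the symbols

$$\begin{bmatrix}a+h_j^2b&-b\\-b&-\gamma_j(a+h_j^2b)\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}d_j&-b\\-b&b^2/d_j-z_j\end{bmatrix},\tag{4.1}$$

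where

$$d_j=\frac{a_0+h_j^2/2}{\sigma},\qquad z_j=\frac1\tau\Big(\sigma d_j\gamma_j+\frac7{24d_j}\Big).$$

In orthonormal Fourier bases, the prolongation maps the frequency $2\theta$ to the frequency $\theta$ by the matrix $\chi(\theta)D$, where

$$\chi(\theta)=\cos\tfrac{\theta_1}2\,\cos\tfrac{\theta_2}2\,\cos\tfrac{\theta_1+\theta_2}2,\qquad D=\operatorname{diag}(2,\tfrac12).$$

Let $A_j,G_j,S_j,R_j$ be the symbols of $\tilde{\mathcal A}_j,\tilde{\mathcal G}_j,\tilde{\mathcal S}_j,\tilde{\mathcal R}_j$. We omit the index $j$ when $h_j$ and $\gamma_j$ are replaced by $0$. Then

$$|S_j(\theta)-S(\theta)|+|R_j(\theta)-R(\theta)|\le C(h_j+\gamma_j),\qquad\sum_{j\le k}(h_j+\gamma_j)\le C.\tag{4.2}$$

With $g=1-a/d\in[0,1]$, a direct computation from (4.1) gives

$$G=(1-\omega)I+\omega\begin{bmatrix}(1-tb^2)g&(1-tb^2)b/d\\-t\,d\,b\,g&1-tb^2\end{bmatrix}.\tag{4.3}$$

Thus $G(0)=(1-\omega t)I+N$, where $N$ has zero diagonal and $N^2=-\omega^2t(1-t)I$. Consequently,

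$$S(0)=\operatorname{Re}(\zeta^m)I+\Sigma_mN,\tag{4.4}$$

and (3.1) is the characteristic equation of $T=S(0)D$. The matrix $T$ describes the effect of prolongation and post-smoothing on smooth errors. We first show that high frequencies do not compete with it.

**Lemma 4.1.** *There is a norm on $\mathbb C^2$ in which $\|S(\theta)D\|\le2.8$ for all $\theta$.*

*Proof.* Let $\mathsf s=\sqrt t\,b$ and $\mathsf c=\sqrt{1-\mathsf s^2}$. The similarity transformation with $\operatorname{diag}(1,\sqrt t\,d)$ leaves $D$ unchanged and turns the last matrix in (4.3) into

$$\begin{bmatrix}\mathsf c^2g&\mathsf c^2\mathsf s\\-\mathsf sg&\mathsf c^2\end{bmatrix}=\begin{bmatrix}\mathsf c&0\\0&1\end{bmatrix}\begin{bmatrix}\mathsf c&\mathsf s\\-\mathsf s&\mathsf c\end{bmatrix}\begin{bmatrix}g&0\\0&\mathsf c\end{bmatrix}.\tag{4.5}$$

This is a Euclidean contraction. If $\omega\le1$, then so is $S$, and $\|SD\|\le2$.

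If $m=1$, then in these coordinates $|S_{11}|\le1$, $|S_{22}|\le1$, $|S_{21}|\le2$, and $S_{12}^2\le16/27$. The squared Frobenius norm of $D(SD)D^{-1}=DS$ is therefore at most $4(1+\frac{16}{27})+\frac54<2.8^2$. ∎

We take the frequencies from the fundamental domain

$$F=\{\theta:\ -\pi<\theta_1\le\pi,\ \ -\pi<\theta_2+\theta_1/2\le\pi\}.$$

The function

$$\varphi(\xi)=\operatorname{sinc}\tfrac{\xi_1}2\,\operatorname{sinc}\tfrac{\xi_2}2\,\operatorname{sinc}\tfrac{\xi_1+\xi_2}2,\qquad \operatorname{sinc}x=\frac{\sin x}{x},$$

satisfies $\varphi(2\xi)=\chi(\xi)\varphi(\xi)$, and $\varphi\ge c$ on $F$. Let $n=k-j$ and $\Xi_n(\theta)=(\theta+2\pi\mathbb Z^2)\cap2^nF$. Then $\tilde{\mathcal U}_j$ maps the frequency $\theta$ to the frequencies $2^{-n}\xi$, $\xi\in\Xi_n(\theta)$, by the matrices

$$U_j(\xi)=\frac{\varphi(\xi)}{\varphi(2^{-n}\xi)}\;S_k(2^{-n}\xi)D\cdots S_{j+2}(\xi/4)D\;S_{j+1}(\xi/2)D.\tag{4.6}$$

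**Lemma 4.2.** *Let $\varrho=|\mu|$ if $|\mu|>1$, and let $\max(|\mu|,0.995)<\varrho<1$ if $|\mu|<1$. There is a $\beta<3/2$ such that*

$$\sum_{\xi\in\Xi_n(\theta),\ |\xi|\ge L}|U_j(\xi)|^2\le C\varrho^{2n}(1+L)^{2\beta-3}\qquad\text{for all }\theta\in F,\ L\ge0.$$

*In particular, $\|\tilde{\mathcal U}_j\|\le C\varrho^{k-j}$ in the spectral norm.*

*Proof.* Let $\beta=\log_2(2.8/\varrho)\in[0,3/2)$ and $i_0=\min(n,\lceil\log_2(1+|\xi|)\rceil)$. By Lemma 4.1 and (4.2), the product of the factors $S_{j+i}(2^{-i}\xi)D$ with $i\le i_0$ is bounded by $C\,2.8^{i_0}$. For $i>i_0$ we have

$$S_{j+i}(2^{-i}\xi)D=T+O(2^{i_0-i}+h_{j+i}+\gamma_{j+i}).\tag{4.7}$$

These perturbations have a bounded sum, and $\|T\|\le\varrho$ in a suitable norm. So the remaining product is bounded by $C\varrho^{n-i_0}$, and

$$|U_j(\xi)|\le C\varrho^n(1+|\xi|)^\beta|\varphi(\xi)|.$$

Consider the points of $\theta+2\pi\mathbb Z^2$ with $2^i\le1+|\xi|<2^{i+1}$. At each of them, two of the three factors of $\varphi$ are $O(2^{-i})$. The argument of the third factor lies in a fixed translate of $\pi\mathbb Z$ and takes each value $O(2^i)$ times. Hence the sum of $\varphi^2$ over these points is $O(2^{-3i})$. Summation over $i$ gives the estimate. The norm bound follows because different $\theta$ are mapped to disjoint sets of frequencies. ∎

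**The limit of many levels.** For the rest of this section, let the parameters be unstable. Choose real vectors $v,w$ with $Tv=\mu v$, $w^TT=\mu w^T$, and $w^Tv=1$. By (4.4), we have $T_{21}\ne0$ and $|T_{22}|<1$. This implies

$$v_1v_2\ne0,\qquad w_1\ne0.\tag{4.8}$$

Let $S^{\gamma}$ be the value of $S_j(0)$ for $h_j=0$ and $\gamma_j=\gamma$, and define

$$\psi(\xi)^T=\varphi(\xi)\lim_{q\to\infty}\mu^{-q}\,w^TS(2^{-q}\xi)D\cdots S(\xi/2)D,$$

$$v(\gamma)=\lim_{q\to\infty}\mu^{-q}\,S^{\gamma}D\,S^{\gamma/16}D\cdots S^{\gamma/16^{q-1}}D\,v.$$

As in the proof of Lemma 4.2, the normalized products are bounded, and so consecutive terms differ by $O(2^{-q})$. This holds locally uniformly for $\xi\in\mathbb C^2$ and for $\gamma$ in a complex neighborhood of $[0,\infty)$. Both limits therefore exist and are analytic. They satisfy $v(0)=v$, $\psi(0)=w$, and

$$\mu\,\psi(2\xi)^T=\chi(\xi)\,\psi(\xi)^TS(\xi)D.\tag{4.9}$$

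We call $\gamma$ *exceptional* if $v_1(\gamma)v_2(\gamma)=0$. By (4.8) and analyticity, there are no exceptional values near $0$, and only finitely many in any bounded interval.

**Lemma 4.3.** *As $j\to\infty$ and $n=k-j\to\infty$, we have $\mu^{-n}U_j(\xi)-v(\gamma)\psi(\xi)^T\to0$, uniformly for bounded $\xi$ and $\gamma$.*

*Proof.* Divide each factor $S_{j+i}D$ in (4.6) by $\mu$, and split off $q$ factors at either end. By (4.7), the middle product is $(T/\mu)^{n-2q}+O(2^{-q})$, and $(T/\mu)^{n-2q}\to vw^T$. For fixed $q$, the two outer products converge to the partial products in the definitions of $v(\gamma)$ and $\psi$. Now let $q\to\infty$. ∎

The next lemma excludes a cancellation among the indefinite terms of $\tilde{\mathcal B}_{l,k}$.

**Lemma 4.4.** *Let $f=\psi^TR\,\psi$. The entire function $\Phi(\theta)=\sum_{i\ge0}\mu^{-2i}f(2^{-i}\theta)$ does not vanish identically.*

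*Proof.* Since $f(\theta)=\Phi(\theta)-\mu^{-2}\Phi(\theta/2)$, it suffices to show that $f\not\equiv0$.

By the Cayley–Hamilton theorem, $S_{12}(\xi)$ is the product of $G_{12}(\xi)$ and a continuous function whose value at $0$ is $\Sigma_m\ne0$. By (4.3), $S_{12}(\xi)\ne0$ for small real $\xi\ne0$. Hence (4.9) and $\psi_1(0)\ne0$ show that $\psi_2\not\equiv0$. Let $P$ be the lowest nonzero homogeneous part of the Taylor series of $\psi_2$, and let $e\ge0$ be its degree.

We have $R=A^{-1}-SA^{-1}S^T$ and $-b^2A^{-1}=\begin{bmatrix}0&b\\b&a\end{bmatrix}$. With $a,b,\chi$ evaluated at $\xi$, equation (4.9) gives, near $0$,

$$\begin{aligned}-b^2f(\xi)&=2b\,\psi_1(\xi)\psi_2(\xi)+a\,\psi_2(\xi)^2-\frac{\mu^2}{\chi^2}\Big(2b\,\psi_1(2\xi)\psi_2(2\xi)+4a\,\psi_2(2\xi)^2\Big)\\&=2w_1(1-2^e\mu^2)P(\xi)+O(|\xi|^{e+1}).\end{aligned}$$

The leading term is nonzero because $\mu^2>1$. ∎

**Theorem 4.5.** *Let the parameters be unstable. Let $J\subset[0,\infty)$ be a compact interval without exceptional values, and let $\epsilon$ be the sign of $-v_1(\gamma)v_2(\gamma)$ on $J$. For every sufficiently small $\delta>0$ there are $n_0$ and $l_0$ such that*

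$$\operatorname{ind}\big(\epsilon\tilde{\mathcal A}_k,\ \tilde{\mathcal B}_{l,k},\ \delta\mu^{2n}\big)\ge\tfrac78\,4^{l-r}$$

*for $\gamma\in J$, $l\ge l_0$, and $n=k-l\ge n_0$. Only $l_0$ depends on $r$.*

*Proof.* In the Fourier basis, both matrices split into real symmetric blocks, one for each of the $4^{l-r}$ frequencies $\theta\in F$ of level $l$. The block of $\theta$ acts on the frequencies $2^{-n}\xi$, $\xi\in\Xi_n(\theta)$. Denote the blocks of $\epsilon\tilde{\mathcal A}_k^{-1}$ and $\tilde{\mathcal B}_{l,k}/(\delta\mu^{2n})$ by $H$ and $B$. All limits below are for $l,n\to\infty$ and are uniform in $\theta$ and $\gamma$.

*A negative subspace on which $B$ is small.* The symbol $A_k$ is bounded, and $\det A_k\le-1/16$. So $\|H\|\le C_1$, and exactly half of the eigenvalues of $H$ are negative. For $v^\perp=(v_2(\gamma),-v_1(\gamma))^T$ we have

$$\epsilon\,(v^\perp)^TA(0)^{-1}v^\perp=2\epsilon\,v_1(\gamma)v_2(\gamma)\le-c.$$

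For large $k$ we can therefore choose unit vectors $e(\vartheta)$, $\vartheta\in F$, such that $\epsilon\,e(\vartheta)^TA_k(\vartheta)^{-1}e(\vartheta)\le-c_1<0$, and such that $e(\vartheta)\perp v(\gamma)$ in a fixed neighborhood of $\vartheta=0$. Let $\Pi$ be the orthogonal projection with symbol $ee^T$, and let $\mathcal N$ be its range within the block. Then $\mathcal N$ has half the dimension of the block.

By Lemma 4.3, $\mu^{-n}e(2^{-n}\xi)^TU_l(\xi)\to0$ for bounded $\xi$, and Lemma 4.2 controls the remaining $\xi$. Hence $\mu^{-n}\|\Pi\tilde{\mathcal U}_l\|\to0$, and the same holds for $\tilde{\mathcal U}_{l+i}$ with $i$ fixed. The term $j=l+i$ of $\tilde{\mathcal B}_{l,k}$ has norm at most $C\mu^{2(n-i)}$. By dominated convergence, $\mu^{-2n}\|\Pi\tilde{\mathcal B}_{l,k}\|\to0$.

For given $\delta$ we thus have $\|\Pi B\|\le c_1/2$ if $l$ and $n$ are large. Then $H+B$ and $H-B$ are negative definite on $\mathcal N$, and every block has a nonnegative index.

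*One more negative direction.* The diagonal entry of $\delta B$ that belongs to $\xi=\theta$ is

$$\mu^{-2n}\sum_{i=0}^n\big(U_{l+i}R_{l+i}U_{l+i}^T\big)(2^{-i}\theta).$$

By Lemmas 4.2 and 4.3, it tends to $\Phi(\theta)\,v(\gamma)v(\gamma)^T$. By Lemma 4.4, the real zeros of $\Phi$ form a null set. So there is an $\eta>0$ such that the open set $\{|\Phi|>\eta\}$ covers more than $7/8$ of $F$. For large $l$, it contains at least $7/8$ of the frequencies of level $l$. For these frequencies, and large $l$ and $n$, we have $\|B\|\ge c\eta/\delta$.

Choose a unit vector $x_0$ and a sign such that $\pm Bx_0=-\|B\|x_0$. For all $x\in\mathcal N$,

$$\big((H\pm B)(x+x_0),x+x_0\big)\le-\tfrac{c_1}2|x|^2+(2C_1+c_1)|x|+C_1-c\eta/\delta.$$

If $\delta$ is small, the right-hand side is negative for all $x$. Then $x_0\notin\mathcal N$, and $H\pm B$ is negative definite on the span of $\mathcal N$ and $x_0$. Such a block has index at least $1$. ∎

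## 5. The spectrum of the V-cycle.

We return to the Neumann problem. Let $N_k(s)$ be the number of eigenvalues of $\mathcal E_k$ of modulus greater than $s$, and let $N_k^{\mathbb R}(s)$ be the number of real ones among them.

The *test problem* of [8] has $\Omega=(0,1)^2$, and $\mathcal T_0$ consists of the two triangles separated by the diagonal from $(0,0)$ to $(1,1)$. Section 4 applies to it with $r=0$ and $h_j=2^{-j}$. The matrix $\mathcal E_k$ has dimension $2(2^k+1)^2$. The following theorem is our main result.

**Theorem 5.1 (Instability threshold).** *Consider the test problem under Assumption (P).*

(a) *Let the parameters be unstable, let $\nu=\log2/\log|\mu|$, and let $J\subset[0,\infty)$ be a compact interval without exceptional values. If $\alpha h_k^{-4}\in J$, then, for all $k\ge3$ and $s\ge1$,*

$$c\,4^ks^{-\nu}-C\,2^k\ \le\ N_k^{\mathbb R}(s)\ \le\ N_k(s)\ \le\ C\,4^ks^{-\nu}+C\,k\,2^k.\tag{5.1}$$

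*In particular, the spectral radius satisfies $\rho(\mathcal E_k)\ge c\,|\mu|^k$ for all sufficiently large $k$.*

(b) *Let $|\mu|<1$. For every $\Gamma$ there is a $C$ such that $N_k(C)\le C\,k\,2^k$ whenever $k\ge3$ and $\alpha\le\Gamma h_k^4$.*

*Proof.* We use the scaled unknowns of Section 4, which changes $\mathcal E_k$ by a similarity transformation. Identify the periodic nodes with the nodes in $[0,1)^2$. On the other nodes, extend the periodic version of $\mathcal A_j$ by the identity, and those of $\hat{\mathcal A}_j^{-1}$ and $\mathcal P_j$ by zero. This extends $\tilde{\mathcal B}_{l,k}$ by zero and does not change the index.

By (2.1), $\hat{\mathcal A}_j^{-1}$ is a local operator, as are $\mathcal A_j$ and $\mathcal P_j$. These matrices differ from their periodic versions only in the $O(2^j)$ rows near the boundary. Hence $\mathcal S_j\mathcal P_j$ and $\mathcal R_j$ differ from their periodic versions by matrices of rank $O(2^j)$. The recursion $\mathcal B_{l,j}=\mathcal R_j+\mathcal S_j\mathcal P_j\mathcal B_{l,j-1}(\mathcal S_j\mathcal P_j)^T$ then gives $\operatorname{rank}(\mathcal B_{l,k}-\tilde{\mathcal B}_{l,k})\le C2^k$. The remainder in (3.3) has rank at most $2(2^{l-1}+1)^2$. Altogether, for $3\le l\le k$,

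$$\operatorname{rank}(\mathcal A_k-\tilde{\mathcal A}_k)\le C2^k,\qquad\operatorname{rank}(\mathcal B_k-\tilde{\mathcal B}_{l,k})\le\tfrac12\,4^l+C2^k.\tag{5.2}$$

*Lower bound.* Take $\delta,n_0,l_0$ from Theorem 4.5. Let $n\ge n_0$ be minimal with $\delta\mu^{2n}\ge s+1$, and put $l=k-n$. Then $\mu^{2n}\le Cs$, so $4^l\ge c\,4^ks^{-\nu}$. If $l<l_0$, the lower bound is trivial for large $C$. Otherwise, Theorem 4.5, Lemma 3.1, and (5.2) give

$$\operatorname{ind}(\epsilon\mathcal A_k,\mathcal B_k,\delta\mu^{2n})\ge\big(\tfrac78-\tfrac12\big)4^l-C2^k.$$

By Lemma 3.1, $\mathcal B_k\mathcal A_k=I-\mathcal E_k$ has at least this many real eigenvalues of modulus greater than $s+1$. This proves the lower bound in (5.1). The bound is positive for $s=c|\mu|^k$ with small $c$, which gives the estimate of $\rho(\mathcal E_k)$.

*Upper bound.* By Lemma 4.2, $\|I-\tilde{\mathcal B}_{l,k}\tilde{\mathcal A}_k\|\le C\mu^{2(k-l)}$. By (5.2), at most $C(4^l+2^k)$ singular values of $\mathcal E_k$ exceed this number. Varying $l$, we see that the number $N^*(x)$ of singular values above $x$ is at most $C(4^kx^{-\nu}+2^k)$. Moreover, $\|\mathcal E_k\|\le C^k$, because the scaled matrices $\mathcal A_j,\mathcal S_j,\mathcal R_j,\mathcal P_j$, and $\mathcal B_0$ are bounded.

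By Weyl's inequality [16], the product of the $i$ largest moduli of eigenvalues is at most the product of the $i$ largest singular values $s_1,\dots,s_i$. Taking $i=N_k(s)$, we obtain

$$N_k(s)\log2\le\sum_j\log^+\frac{2s_j}{s}=\int_{s/2}^{\infty}N^*(x)\,\frac{dx}x\le C\big(4^ks^{-\nu}+k\,2^k\big).$$

In case (b), Lemma 4.2 shows that $\tilde{\mathcal B}_{3,k}$ is bounded. Hence $N^*(x)\le C2^k$ for $x\ge C$, and the same argument applies. ∎

Outer damping or a Chebyshev iteration of fixed degree cannot remove the instability.

**Corollary 5.2.** *In the situation of Theorem 5.1(a), let $k$ be large, and let $q$ be a polynomial with $q(0)=1$ and $\rho(q(\mathcal B_k\mathcal A_k))\le1/2$. Then $\deg q\ge c\,k$.*

*Proof.* By (5.1), there is a constant $L$ such that $N_k(s)>N_k(Ls)$ for $1\le s\le|\mu|^{k/2}$ and large $k$. So $\mathcal B_k\mathcal A_k$ has nonzero eigenvalues $\lambda_0,\dots,\lambda_n$ with $n\ge ck$ and $|\lambda_{i+1}|\ge10|\lambda_i|$. If $\deg q\le n$, Lagrange interpolation gives the contradiction

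$$1=q(0)\le\frac12\sum_i\prod_{j\ne i}\Big|1-\frac{\lambda_i}{\lambda_j}\Big|^{-1}\le\frac12\prod_{j\ge1}(1-10^{-j})^{-1}\sum_{i\ge0}9^{-i}<1.\qquad∎$$

Equation (3.1) involves neither $\sigma$ nor the shape of the triangles. Accordingly, the divergence does not depend on the geometry.

**Theorem 5.3 (General polygons).** *Let Assumption (P) hold with an arbitrary initial triangulation, and let the parameters be unstable. There are $\gamma_*,c>0$ such that, for every sequence $\alpha=\alpha_k\le\gamma_*h_k^4$,*

$$\liminf_{k\to\infty}\,4^{-k}N_k^{\mathbb R}(s)\ge c\,s^{-\nu}\qquad\text{for all }s\ge1,$$

*where $\nu=\log2/\log|\mu|$. In particular, $\rho(\mathcal E_k)\to\infty$.*

*Proof.* Fix $r\ge1$. Each triangle of $\mathcal T_0$ contains $4^r$ triangles of $\mathcal T_r$. All but $2^r$ of them can be paired into parallelograms that are translates of each other. By (4.5), the matrices $T$ that belong to different triangles of $\mathcal T_0$ are similar by positive diagonal matrices. So the sign of $v_1v_2$ is the same for all of them. If $\gamma_*$ is small, Theorem 4.5 therefore applies to all parallelograms, with common $\epsilon,\delta,n_0$ that do not depend on $r$.

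Compare the actual matrices with the direct sums of the periodic ones, extended as in the preceding proof. Indices and ranks are not affected by the scaling of the unknowns. On level $j$, at most $C2^{-r}4^j+C_r2^j$ rows differ. If $\mathcal T_0$ has $2N$ triangles, the remainder in (3.3) has rank at most $\frac12N4^l+C2^l$. With $n$ and $l=k-n$ chosen as before, we obtain for large $k$

$$N_k^{\mathbb R}(s)\ge\Big(\tfrac78(1-2^{-r})-\tfrac12\Big)N4^{k-n}-C2^{-r}4^k-C_r2^k.$$

Divide by $4^k$, let $k\to\infty$, and then let $r\to\infty$. ∎

## 6. Particular choices of the parameters.

We consider the test problem. By Lemma A.1, all constants $\sigma\le1/2$ and $\tau\le7/24$ are admissible on the levels $j\ge3$. On levels $1$ and $2$, any admissible values may be used.

**The recommended over-relaxation.** Let $\sigma=1/2$, $\tau=7/24$, and $m=1$. Then $\mu=2(1-\omega)$, so the parameters are unstable exactly if $|\omega-1|>1/2$. For the value $\omega=1.6$ used in [8], Theorem 5.1 gives

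$$\rho(\mathcal E_k)\ge c\cdot1.2^{\,k}\qquad\text{for large }k,$$

if $\alpha=\gamma h_k^4$ and $\gamma$ is not exceptional. By Lemma A.2, this includes the relation $\alpha=2^{16}h_k^4$ of [8, Table 5.2]. There are arbitrarily large nonexceptional values, so no condition $\alpha\ge c\,h_k^4$ on the finest level ensures convergence of this V-cycle.

**Remark 1.** The experiments in [8] approximate the largest admissible values $\sigma_j,\tau_j$ up to level $6$ and then freeze them. Suppose that the exact largest values are used on all levels. Lemma A.1 and the Rayleigh quotients of the checkerboard vector and the constant vector give

$$0\le\sigma_j-\tfrac12\le Ch_j^2,\qquad0\le\tau_j-\tfrac7{24}\le C(h_j+\gamma_j)\qquad(j\ge3).$$

So the constants $1/2$ and $7/24$ cannot be increased, and (4.2) and Lemma 4.2 remain valid. Lemma 4.3 holds with $v$ in place of $v(\gamma)$ if, in addition, $\gamma\to0$. With this additional limit in the proof of Theorem 4.5, Theorem 5.1(a) follows for this choice too, with $J=[0,\gamma_*]$ and $\gamma_*$ small.

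**The conservative parameters.** For $\omega=m=1$, condition (3.2) reduces to $\tau<7/72$. Thus too much damping also causes divergence. The choice in [8, Remark 1] is $\sigma=1/7$ and $\tau=1/19$, and it gives $\mu>1.5$.

**More smoothing steps.** For $\omega=1$ and $\tau=1/20$, the parameters are unstable exactly for $m=1$ and $m=7$. Indeed, (3.2) requires $|\zeta|^m>1/2$, hence $m\le7$, and these cases are checked directly. For $m=7$, the two sides of (3.2) are $1.279\ldots$ and $1.268\ldots$, and $\zeta^7$ is not real. So the instability can return when the number of steps is increased.

**Remark 2.** The constants in Theorem 5.1 are not explicit, and we do not determine the level at which divergence begins. In particular, there is no conflict with the computations in [8], which have $k\le10$ and $\alpha\ge2^{-24}$. Theorem 5.1(b) does not assert convergence. The exact growth rate of $\rho(\mathcal E_k)$ and the behavior of the W-cycle with few smoothing steps remain open.

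## Appendix.

**Lemma A.1.** *For the test problem and $k\ge3$, we have $K_k\le2\operatorname{diag}K_k$ and $Z_k\le\frac{24}7\operatorname{diag}Z_k$ for all $\alpha>0$ and $\sigma_k>0$.*

*Proof.* The matrix $K_k$ is weakly diagonally dominant, which gives the first inequality. It remains to prove the second one for $Y=M_kWM_k$, where $W$ is a multiple of $(\operatorname{diag}K_k)^{-1}$. Since $Y$ has nonnegative entries, it suffices to find a positive vector $x$ with $Yx\le\frac{24}7(\operatorname{diag}Y)x$.

In units of $h_k^2/24$, the matrix $M_k$ has the entry $2$ for an interior edge and $1$ for a boundary edge. Its diagonal entry is twice the number of triangles at the node. We normalize $W$ to be $1$ at interior nodes. Then it is $2$ on the sides, and it is $4$ at the corners up to a relative error below $10^{-3}$.

Call a corner of type A if it lies in two triangles and of type B otherwise. Let $x=0.9$ at the corners of type A, $x=5/4$ at those of type B, $x=31/32$ at the neighbors of the latter, and $x=1$ elsewhere. Then $WM_kx\le24$, except at the corners of type A.

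Consider a node that is neither a corner nor adjacent to one. In the interior we have $(Yx)_i\le576$ and $Y_{ii}\ge168$, and on the sides we have $(Yx)_i\le288$ and $Y_{ii}\ge84$. Both cases give the required bound. With the corner weight $4$, the other nodes give the following values.

| node | $(Yx)_i\le$ | $Y_{ii}$ | $x_i$ |
|---|---|---|---|
| corner A | 216.8 | 72 | 0.9 |
| boundary neighbor of A | 292.8 | 86 | 1 |
| interior neighbor of A | 588.8 | 188 | 1 |
| corner B | 83.5 | 20 | 5/4 |
| neighbor of B | 288 | 90 | 31/32 |

All quotients $(Yx)_i/(Y_{ii}x_i)$ are below $3.41$. With the exact corner weights they remain below $3.42<24/7$. ∎

**Lemma A.2.** *For the test problem with $\sigma=1/2$, $\tau=7/24$, $\omega=1.6$, and $m=1$, the value $\gamma=2^{16}$ is not exceptional.*

*Proof.* Here $d=8$. By (4.1), $S^\gamma$ is the matrix $G(0)$ from (4.3) with $t$ replaced by $(1+768\gamma/7)^{-1}$. Put

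$$q_i=\frac{v_2(16^i)}{32\,v_1(16^i)},\qquad x_i=\frac{1.6}{1+768\cdot16^i/7}.$$

The identity $\mu\,v(\gamma)=S^\gamma D\,v(\gamma/16)$ gives

$$4q_i=\frac{q_{i-1}-x_i(1+q_{i-1})}{1+1.6\,q_{i-1}-x_i(1+q_{i-1})},\qquad\lim_{i\to-\infty}q_i=\frac89.$$

On the intervals below, the denominator does not vanish, and the right-hand side is monotone in each variable. So it suffices to evaluate it at end points. For $i\le-4$ we have $x_i\in[1.59,1.6]$, and the interval $[0.85,0.95]$ is mapped into itself. Hence it contains $q_{-4}$. The next steps give the following enclosures.

| $i$ | $q_i\in$ | $i$ | $q_i\in$ |
|---|---|---|---|
| $-3$ | $[0.97,\ 1.01]$ | $1$ | $[0.014,\ 0.017]$ |
| $-2$ | $[-0.90,\ -0.85]$ | $2$ | $[0.0034,\ 0.0042]$ |
| $-1$ | $[0.49,\ 0.57]$ | $3$ | $[0.0008,\ 0.0011]$ |
| $0$ | $[0.066,\ 0.073]$ | $4$ | $[0.0001,\ 0.0003]$ |

Thus $q_4$ is finite and nonzero. ∎
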